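# On the Existence of Points of Tangentiability in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of a finite dimensional space is first and second order tangentiable at each of its points. We ask whether a closed proper subset of a Banach space $X$ with nonempty interior must be tangentiable at even one boundary point. At second order the answer is positive only when $X$ is finite dimensional: every infinite dimensional $X$ contains a Lipschitz epigraph which is second order tangentiable at no boundary point. At first order the answer is positive exactly when $X^*$ is separable. For a set which is the closure of its interior, the points of first order tangentiability are also dense in the boundary whenever $X$ is a weakly compactly generated Asplund space, in particular whenever $X$ is reflexive.

2020 Mathematics Subject Classification. 49J52, 46G05, 46B20.

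Key words. Tangentiability, second order tangent cone, Lipschitz function, Asplund space, separable dual.

## 1. Introduction

A sufficient optimality condition stated on a tangent cone is useful only if the cone accounts for all nearby feasible points. In finite dimensions compactness of the unit sphere guarantees this. In infinite dimensions it becomes a hypothesis, which already appears in the work of Maurer and Zowe [8]. A similar uniformity enters Durdil's geometric description of Fréchet differentiability [4]. Dhara, Luc and Tinh [3] named the property *first order tangentiability* and introduced *second order tangentiability*, based on Penot's second order tangent cone [10]. They showed that both properties always hold in finite dimensions, and used them to derive sufficient conditions for nonsmooth problems.

In infinite dimensions tangentiability can fail at a given point even for very smooth curves [14], and a thin set may have no point of tangentiability at all (Example 2.3). This leads to the question studied here, which does not seem to have been raised before: *must a closed proper subset with nonempty interior be tangentiable somewhere on its boundary?* The closest earlier results concern first order behaviour of special sets. Preiss's differentiability theorem [11] yields points of first order tangentiability for Lipschitz epigraphs in Asplund spaces. A renorming theorem of Godefroy, Montesinos and Zizler [5] yields a counterexample in each separable space with nonseparable dual. We answer the question at both orders in every Banach space. In particular, Preiss's theorem has no counterpart for second order tangentiability, even in Hilbert space.

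Section 2 contains the definitions and some elementary facts. In Section 3 we construct, in any infinite dimensional Banach space, a Lipschitz epigraph with no boundary point of second order tangentiability. In Section 4 we show that the first order question has a positive answer precisely when the dual is separable. Section 5 treats sets that are the closure of their interior, for which the positive answer extends to weakly compactly generated Asplund spaces.

## 2. Tangent directions

Throughout, $X$ is a nonzero real Banach space and $B(x,r)$ is an open ball. By $t_k\downarrow0$ we mean that $t_k>0$ and $t_k\to0$. For $x\in S\subset X$ and $u\in X$, the first and second order tangent cones are

$$T(S;x)=\{h:\ \exists\, t_k\downarrow0,\ h_k\to h \text{ with } x+t_kh_k\in S\},$$

$$T''(S;x;u)=\{h:\ \exists\, t_k,s_k\downarrow0,\ h_k\to h \text{ with } x+t_k(u+s_kh_k)\in S\}.$$

For a cone $C$ and $\varepsilon>0$ put $[C]_\varepsilon=\{0\}\cup\{h:\operatorname{dist}(h,C)<\varepsilon\|h\|\}$.

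**Definition 2.1** ([3]). The set $S$ is *first order tangentiable* at $x$ if each $\varepsilon>0$ admits a neighborhood $U$ of $0$ with
$$(S-x)\cap U\subset[T(S;x)]_\varepsilon .$$
It is *second order tangentiable* at $x$ if each $u\in T(S;x)$ and $\varepsilon>0$ admit a neighborhood $U$ of $0$ with
$$\operatorname{cone}[(S-x)\cap U]\cap(u+U)\subset u+[T''(S;x;u)]_\varepsilon .$$

The case $u=0$ of the second property is the first. Both properties are local and invariant under affine isomorphisms. We may therefore identify $X$ with $Z\times\mathbb R$, where $Z$ is a closed hyperplane, and use the norm $\|z\|+|\lambda|$. A *Lipschitz epigraph* in $X$ is a set which, under such an identification, equals $\operatorname{epi}f=\{(z,\lambda):\lambda\ge f(z)\}$ for a Lipschitz function $f:Z\to\mathbb R$.

We shall use the inclusion
$$T(T(S;x);u)\subset T''(S;x;u),\qquad u\in T(S;x).\tag{1}$$
To see it, let $u+s_kh_k\in T(S;x)$, and choose $t_k\in(0,1/k)$ and $h_k'\in B(h_k,1/k)$ with $x+t_k(u+s_kh_k')\in S$. By (1), $S$ is second order tangentiable at $x$ whenever $T(S;x)=X$. The same holds whenever $S$ is convex, since then $\operatorname{cone}(S-x)-u\subset T(T(S;x);u)$.

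**Lemma 2.2.** *Let $x\in S$, let $\{h_k\}$ be bounded and let $t_k,s_k\downarrow0$.*

(i) *If $x+t_kh_k\in S$ for all $k$ and $\inf_k\operatorname{dist}(h_k,T(S;x))>0$, then $S$ is not first order tangentiable at $x$.*

(ii) *If $u\in T(S;x)$, $x+t_k(u+s_kh_k)\in S$ for all $k$ and $\inf_k\operatorname{dist}(h_k,T''(S;x;u))>0$, then $S$ is not second order tangentiable at $x$.*

*Proof.* For some $\varepsilon>0$, no positive multiple of any $h_k$ lies in the $\varepsilon$-conic neighborhood of the cone concerned. Yet for any $U$ and large $k$, the vector $t_kh_k$, respectively $u+s_kh_k$, belongs to the corresponding left-hand side in Definition 2.1. ■

The following example explains why we require interior points.

**Example 2.3.** Let $X$ be infinite dimensional. By Riesz's lemma there are unit vectors $e_k$ with $\|e_k\pm e_l\|\ge1/2$ for $k\ne l$. Put
$$K=\Big\{\sum_{k\ge1}\sigma_k20^{-k}e_k:\ \sigma_k\in\{0,1\}\Big\}.$$
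If two coefficient sequences first differ at the index $k$, the corresponding points differ by $20^{-k}(\pm e_k+w)$ with $\|w\|\le1/19$. So $K$ is compact and has no isolated points. It contains $0$, and its elements have norm at most $1/19$.

Suppose that $x,x_i\in K$, $t_i\downarrow0$ and $(x_i-x)/t_i\to h\neq0$. Write $x_i-x=20^{-k_i}(\pm e_{k_i}+w_i)$. Along a subsequence the $k_i$ are distinct and $20^{-k_i}/t_i$ has a finite positive limit. The vectors $\pm e_{k_i}+w_i$ then converge, although their mutual distances are at least $1/2-2/19$. Hence $T(K;x)=\{0\}$ for every $x\in K$, and $K$ is first order tangentiable at none of its points.

**Proposition 2.4.** *Let $f$ be Lipschitz near $\bar z\in Z$, let $S=\operatorname{epi}f$ and let $x=(\bar z,f(\bar z))$.*

(i) *If $f$ is Fréchet differentiable at $\bar z$, then $T(S;x)$ is a closed half-space and $S$ is first order tangentiable at $x$.*

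(ii) *If $f$ is strictly Fréchet differentiable at $\bar z$, then $S$ is second order tangentiable at $x$.*

*Proof.* After an affine isomorphism, $\bar z=0$, $f(0)=0$ and $Df(0)=0$. Then $T(S;0)=H:=Z\times[0,\infty)$. For $(h,\lambda)\in S$ we have $\operatorname{dist}((h,\lambda),H)\le|f(h)|=o(\|h\|)$, which proves (i).

For (ii), let $u=(v,\mu)\in H\setminus\{0\}$. If $\mu>0$, then $T''(S;0;u)$ is the whole space by (1). It is also the whole space if $\mu=0$ and $f(t_kv)<0$ for some $t_k\downarrow0$, because $t_ku\in\operatorname{int}S$ and $s_k$ may be chosen arbitrarily small.

In the remaining case $\mu=0$ and $f(tv)\ge0$ for small $t>0$. By (1), $H\subset T''(S;0;u)$. Let $\varepsilon>0$ and $u+(h,\lambda)\in\operatorname{cone}[S\cap U]\cap(u+U)$. If $U$ is small enough, then $t(v+h,\lambda)\in S$ for a small $t>0$, and strict differentiability gives
$$t\lambda\ge f(tv+th)\ge f(tv)-\varepsilon t\|h\|\ge-\varepsilon t\|h\|.$$
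Thus $(h,\lambda)\in[H]_{2\varepsilon}$. ■

Recall that $X$ is *Asplund* if each of its separable subspaces has a separable dual.

**Theorem 2.5** (Preiss [11]). *Let $g$ be a real Lipschitz function on an open subset $G$ of an Asplund space. The set $D$ of points at which $g$ is Fréchet differentiable is dense in $G$. Moreover, for every segment $[a,b]\subset G$,*
$$g(b)-g(a)\le\sup_{y\in D}Dg(y)(b-a).$$

## 3. Second order tangentiability

The Josefson–Nissenzweig theorem [7, 9] states that the dual of an infinite dimensional Banach space contains a weak\* null sequence of unit vectors. We need the following standard consequence.

**Lemma 3.1.** *If $Z$ is an infinite dimensional Banach space, there are $v_k\in Z$ and $\xi_k\in Z^*$ such that $\xi_i(v_k)=\delta_{ik}$, $\|\xi_k\|=1$, $\|v_k\|\le3$, and $\xi_k(z)\to0$ for every $z\in Z$.*

*Proof.* Let $\{\phi_m\}$ be a weak\* null sequence of unit functionals. Suppose that $v_i,\xi_i$ have been chosen for $i<k$, and put $F=\operatorname{span}\{\xi_i:i<k\}$. For large $m$ let $\psi_m$ be the normalization of $\phi_m-\sum_{i<k}\phi_m(v_i)\xi_i$. Then $\psi_m(v_i)=0$ for $i<k$, and $\|\psi_m-\phi_m\|\to0$.

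We have $\liminf_m\operatorname{dist}(\psi_m,F)\ge1/2$. Otherwise, since $F$ is finite dimensional, there would be $\xi\in F$ and $c<1/2$ with $\|\psi_m-\xi\|\le c$ along a subsequence. Weak\* convergence would give $\|\xi\|\le c$, and then $1\le2c$.

Take $\xi_k=\psi_m$ with $m\ge k$ so large that $\|\psi_m-\phi_m\|<1/k$ and $\operatorname{dist}(\psi_m,F)>1/3$. This distance is the norm of $\xi_k$ on $\bigcap_{i<k}\ker\xi_i$. That subspace therefore contains $v_k$ with $\xi_k(v_k)=1$ and $\|v_k\|\le3$. ■

**Theorem 3.2** (Failure at second order). *On every infinite dimensional Banach space $Z$ there is a $2$-Lipschitz function $f$ whose epigraph is second order tangentiable at no boundary point.*

The function is obtained by repeatedly cutting trenches into a graph. A trench of the $n$th generation has a steep wall and a floor of additional slope $2^{-n}$. Through every point there will be a line on which $f$ is constant and which passes just beside infinitely many walls. These walls face in different directions, and the second order tangent cone detects none of them.

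*Proof.* *Step 1: the function.* Relabel the system of Lemma 3.1 as two disjoint families $(a_{nj},\alpha_{nj})$ and $(b_{nj},\beta_{nj})$, $n,j\ge1$, where Greek letters denote the functionals. For every $z\in Z$,
$$m_n(z):=\sup_{l\ge n,\ j\ge1}|\alpha_{lj}(z)|\to0\quad(n\to\infty),\qquad \beta_{nj}(z)\to0\quad(j\to\infty).\tag{2}$$
Let $\{q_j\}$ enumerate the rationals. Put $f_0=0$ and
$$g_{nj}=\max\{f_{n-1}-2^{-n}\alpha_{nj},\ q_j-\beta_{nj}\},\qquad f_n=\min\Big\{f_{n-1},\ \inf_jg_{nj}\Big\}.\tag{3}$$
Then $f_{n-1}-2^{-n}m_n\le f_n\le f_{n-1}$. Maxima and finite-valued infima preserve a common Lipschitz constant, so by induction $f_n$ is $(2-2^{-n})$-Lipschitz. Hence $f_n$ decreases to a $2$-Lipschitz function $f$, and
$$0\le f_{n-1}(z)-f(z)\le2^{1-n}m_n(z).\tag{4}$$
Note that $f_n(z)$ depends only on the numbers $\alpha_{lj}(z)$ and $\beta_{lj}(z)$ with $l\le n$.

*Step 2: a line on which $f$ is constant.* Fix $z\in Z$. Choose $n_1<n_2<\cdots$ with $m_{n_k}(z)\le4^{-k}/16$, and set $r_k=2^{-n_k}4^{-k}$. By (4),
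$$f_{n_k-1}(z)\le f(z)+r_k/8.\tag{5}$$
Every nonempty open interval contains $q_j$ for infinitely many $j$. By (2) we can therefore choose $j_k$ such that
$$\gamma_k:=q_{j_k}-\beta_{n_kj_k}(z)-f_{n_k-1}(z)\in(0,r_k/8).\tag{6}$$
Write $a_k,\alpha_k,b_k,\beta_k$ for the objects with index $(n_k,j_k)$, and put
$$v=\sum_{k\ge1}2^{-k}a_k .$$
Then $\alpha_k(v)=2^{-k}$ for all $k$, and all the other functionals of the system vanish at $v$. We claim that for every $k$,
$$f_n(z+tv+\rho b_k)=f_n(z)\qquad(n\ge0,\ t\in\mathbb R,\ 0\le\rho\le\gamma_k).\tag{7}$$

This is clear for $n=0$. Let $y=z+tv+\rho b_k$ and assume that $f_{n-1}(y)=f_{n-1}(z)$. If $(n,j)$ is not one of the pairs $(n_l,j_l)$, then $\alpha_{nj}$ and $\beta_{nj}$ take the same values at $y$ as at $z$, so $g_{nj}(y)=g_{nj}(z)$. If $(n,j)=(n_l,j_l)$, then (6) and $\rho\le\gamma_k$ show that $q_j-\beta_{nj}\ge f_{n-1}$ at both $y$ and $z$. In that case $g_{nj}$ does not affect the minimum in (3) at either point. Thus $f_n(y)=f_n(z)$, proving (7). In the limit, (7) also holds for $f$.

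*Step 3: low points near the line.* Let $y_k=z+2^{-k}v+r_kb_k$. By the last observation of Step 1 and by (7),
$$f_{n_k-1}(y_k)=f_{n_k-1}(z+2^{-k}v)=f_{n_k-1}(z).$$
Furthermore,
$$2^{-n_k}\alpha_k(y_k)=2^{-n_k}\big(\alpha_k(z)+4^{-k}\big)\ge\tfrac{15}{16}r_k,$$
$$q_{j_k}-\beta_k(y_k)=f_{n_k-1}(z)+\gamma_k-r_k\le f_{n_k-1}(z)-\tfrac78r_k.$$
Together with (3) and (5), these give
$$f(y_k)\le g_{n_kj_k}(y_k)\le f_{n_k-1}(z)-\tfrac78r_k\le f(z)-\tfrac34r_k.\tag{8}$$

Let $S=\operatorname{epi}f$, $x=(z,f(z))$ and $u=(v,0)$. By Step 2, $u\in T(S;x)$. Put
$$t_k=2^{-k},\qquad s_k=r_k/t_k=2^{-n_k-k},\qquad h_k=(b_k,-3/4).$$
The sequence $\{h_k\}$ is bounded, and (8) says that $x+t_k(u+s_kh_k)\in S$.

*Step 4: the second order tangent cone.* Let $(w,\lambda)\in T''(S;x;u)$. There are $\tau_i,\sigma_i\downarrow0$ and $(w_i,\lambda_i)\to(w,\lambda)$ with
$$f(z+\tau_iv+\tau_i\sigma_iw_i)\le f(z)+\tau_i\sigma_i\lambda_i .$$
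Fix $k$. For large $i$ we have $\tau_i\sigma_i\le\gamma_k$, so $f(z+\tau_iv+\tau_i\sigma_ib_k)=f(z)$ by Step 2. Since $f$ is $2$-Lipschitz, $\lambda_i\ge-2\|w_i-b_k\|$. Passing to the limit, we obtain
$$\tfrac34\le\big(\lambda+\tfrac34\big)+2\|w-b_k\|\le2\|(w,\lambda)-h_k\|.$$
Hence $\operatorname{dist}(h_k,T''(S;x;u))\ge3/8$ for every $k$. By Lemma 2.2, $S$ is not second order tangentiable at $x$. As $z$ was arbitrary, the theorem follows. ■

**Corollary 3.3.** *The following are equivalent for a Banach space $X$.*

(i) *$X$ is finite dimensional.*

(ii) *Every closed proper subset of $X$ with nonempty interior is second order tangentiable at some boundary point.*

(iii) *Every Lipschitz epigraph in $X$ is second order tangentiable at some boundary point.*

*Proof.* By [3, Proposition 2.2], every set in a finite dimensional space is second order tangentiable at each of its points, so (i) implies (ii). Clearly (ii) implies (iii). Theorem 3.2 shows that (iii) implies (i). ■

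**Remark 3.4.** Since $\|h_k\|\le15/4$, Definition 2.1 fails with the same value $\varepsilon=1/10$ at every boundary point. When $Z$ is Asplund, the same epigraph is first order tangentiable on a dense subset of its boundary, by Theorem 2.5 and Proposition 2.4. In such a space $f$ cannot be replaced by a difference of continuous convex functions, because such a difference is strictly Fréchet differentiable on a dense set.

## 4. First order tangentiability

For a closed set $S$ we write $E=\operatorname{bd}(\operatorname{int}S)$. This is a closed subset of $\operatorname{bd}S$, and it is nonempty when $\operatorname{int}S\ne\emptyset$ and $S\ne X$. The next lemma adapts Rockafellar's representation of epi-Lipschitzian sets [12].

**Lemma 4.1.** *Let $S$ be a closed subset of an Asplund space $X$, and let $x_0\in E$. Assume that for some $v\in X$ and $\eta>0$,*
$$x+tw\notin S\quad\text{whenever } x\in E\cap B(x_0,\eta),\ w\in B(v,\eta),\ 0<t<\eta.\tag{9}$$
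*Then every neighborhood of $x_0$ contains a point of $E$ at which $S$ is first order tangentiable and has a closed half-space as its tangent cone.*

*Proof.* We may take $x_0=0$. Since $0\in S$, (9) forces $\|v\|\ge\eta$. Consider the open cone $Q=\{tw:t>0,\ w\in B(v,\eta/2)\}$ and the ball $V=B(0,\min\{\eta,\eta^2/4\})$. For $x\in E\cap V$ and $y\in V$ we have:

(a) if $y-x\in Q$, then $y\notin S$;

(b) if $x-y\in Q$, then $y\in\operatorname{int}S$.

For (a), write $y-x=tw$ with $w\in B(v,\eta/2)$. Then $t\eta/2\le\|y-x\|<\eta^2/2$, so (9) applies. For (b), choose $x'\in V\cap\operatorname{int}S$ so close to $x$ that $x'-y\in Q$. If $y\notin\operatorname{int}S$, the segment $[y,x']$ contains a point $e\in E\cap V$ different from $x'$. Then $x'-e\in Q$, contradicting (a).

Write $X=Z\oplus\mathbb Rv$ with $Z$ closed, and put $L=2/\eta$. For $z\in Z$ we have $z+\lambda v\in Q$ whenever $\lambda>L\|z\|$. Choose $c>0$ such that
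$$W=\{z-\lambda v:\ z\in Z,\ \|z\|<c,\ |\lambda|<2Lc\}\subset V.$$
Fix $z\in Z$ with $\|z\|<c$. By (a) and (b) with $x=0$, the segment $\{z-\lambda v:|\lambda|<2Lc\}$ meets both $X\setminus S$ and $\operatorname{int}S$. It therefore contains a point $z-g(z)v$ of $E$. Applying (a) and (b) at these points gives
$$S\cap W=\{z-\lambda v\in W:\lambda\ge g(z)\},\qquad g(0)=0.$$
By (a), no two points of $E\cap V$ differ by an element of $Q$, so $g$ is $L$-Lipschitz. The subspace $Z$ is Asplund, and the conclusion follows from Theorem 2.5 and Proposition 2.4. ■

In a nonseparable space, tangentiability can be destroyed along the whole boundary of a half-space by adding small compact sets outside it.

**Proposition 4.2.** *Every nonseparable Banach space has a closed proper subset which contains a half-space and is first order tangentiable at no boundary point.*

*Proof.* Write the space as $Z\times\mathbb R$. Let $W$ be a dense subset of $Z$ of the least possible cardinality $\kappa$, which is uncountable. Choose a list $(w_\alpha,n_\alpha)_{\alpha<\kappa}$ in which every element of $W\times\{1,2,\dots\}$ occurs uncountably many times. Put $r_n=2^{-n}$.

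We define points $d_\alpha\in Z$ by transfinite recursion. The closed span of $w_\alpha$ and $\{d_\beta:\beta<\alpha\}$ has a dense subset of cardinality less than $\kappa$, so it is a proper subspace. Choose a unit vector $e_\alpha$ at distance at least $1/2$ from it, and set $d_\alpha=w_\alpha+2r_{n_\alpha}e_\alpha$. Then $d_\alpha$ is at distance at least $r_{n_\alpha}$ from the span of its predecessors. Considering the largest index, we obtain
$$\Big\|\sum_{\alpha\in I}\pm\frac{d_\alpha}{r_{n_\alpha}}\Big\|\ge1\tag{10}$$
for every nonempty finite set $I$ and every choice of signs.

Let $A_n=\{d_\alpha:n_\alpha=n\}$. These sets are pairwise disjoint, and distinct points of $A_n$ are at distance at least $r_n$. Every ball of radius $3r_n$ in $Z$ contains uncountably many points of $A_n$. With $K\subset Z$ as in Example 2.3, put
$$S=\big(Z\times(-\infty,0]\big)\cup\bigcup_{n\ge1}\big((A_n+r_n^2K)\times\{r_n\}\big).$$
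The copies of $K$ at height $r_n$ are at mutual distances at least $r_n/2$. So $S$ is closed, and its boundary consists of all these copies together with $Z\times\{0\}$. Near a point of a copy, $S$ coincides with that copy and is not first order tangentiable.

It remains to consider $x=(z,0)$. Put
$$P_n=(A_n-z)/r_n,\qquad \Sigma=\{h\in Z:(h,1)\in T(S;x)\}.$$
For fixed $n<m$ there is at most one pair $(p,p')\in P_n\times P_m$ with $\|p-p'\|<1/4$. Indeed, a second pair $(q,q')$ would give $\|(p-q)-(p'-q')\|<1/2$. The vector $z$ cancels in this expression, and what remains contradicts (10). As $n<m$ vary, the first entries of these pairs thus form a countable set $P$.

Let $h\in\Sigma$, and take $t_i\downarrow0$ and $(h_i',\lambda_i)\to(h,1)$ with $x+t_i(h_i',\lambda_i)\in S$. For large $i$ we have $t_i\lambda_i=r_{n(i)}$, where $n(i)\to\infty$, and $\operatorname{dist}(h_i'/\lambda_i,P_{n(i)})\le r_{n(i)}$. So $h$ is at distance less than $1/8$ from two different sets $P_n$. Consequently
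$$\Sigma\subset\bigcup_{p\in P}B(p,1/8).$$

The set $P_n\cap B(0,3)$ is uncountable, and each ball $B(p,1/2)$ contains at most one of its points. Hence it contains a point $h_n$ with $\operatorname{dist}(h_n,\Sigma)\ge3/8$. Since $0\in K$, we have $x+r_n(h_n,1)\in S$.

Suppose that $(h,\lambda)\in T(S;x)$ and $\|h-h_n\|+|\lambda-1|<1/16$. Then $\lambda>1/2$, $h/\lambda\in\Sigma$ and
$$\|h/\lambda-h_n\|\le2\big(\|h-h_n\|+3|\lambda-1|\big)<3/8,$$
which is impossible. So $\operatorname{dist}((h_n,1),T(S;x))\ge1/16$ for all $n$, and Lemma 2.2 applies. ■

**Theorem 4.3** (Existence at first order). *The following are equivalent for a Banach space $X$.*

(i) *$X^*$ is separable.*

(ii) *For every closed $S\subset X$ there is a dense subset of $\operatorname{bd}(\operatorname{int}S)$ at whose points $S$ is first order tangentiable, with tangent cone equal to $X$ or to a closed half-space.*

(iii) *Every closed proper subset of $X$ with nonempty interior is first order tangentiable at some boundary point.*

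*Proof.* (i)⇒(ii). The space $X$ is separable and Asplund. Let $O$ be an open set meeting $E$. If $T(S;x)=X$ for some $x\in E\cap O$, this point has the required properties. Otherwise $E\cap O$ is covered by the closed sets
$$E_{v,m}=E\setminus\bigcup_{0<t<1/m}\big(S-tB(v,1/m)\big),$$
where $m\ge1$ and $v$ runs through a countable dense subset of $X$. By Baire's theorem, one of them contains a relative neighborhood in $E$ of some $x_0\in E\cap O$. Then (9) holds for small $\eta$, and Lemma 4.1 gives the required point in $O$.

(ii)⇒(iii). For such a set, $E$ is a nonempty subset of $\operatorname{bd}S$.

(iii)⇒(i). By Proposition 4.2, $X$ is separable. Suppose that $X^*$ is not. The theorem of Godefroy, Montesinos and Zizler [5] then provides an equivalent norm on $X$ which is strongly subdifferentiable at no nonzero point. This means that for every $x\neq0$ the limit
$$\varphi_x(h)=\lim_{t\downarrow0}\frac{\|x+th\|-\|x\|}{t}$$
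fails to be uniform over unit vectors $h$.

Use this norm, let $S=\{y:\|y\|\ge1\}$ and let $\|x\|=1$. The function $\varphi_x$ is $1$-Lipschitz, is nonnegative on $T(S;x)$, and satisfies $\varphi_x(h+cx)=\varphi_x(h)+c$ for $c\in\mathbb R$. The difference quotients dominate their limit by convexity. So there are $\varepsilon>0$, unit vectors $h_k$ and numbers $t_k\downarrow0$ in $(0,1)$ with
$$c_k:=\frac{\|x+t_kh_k\|-1}{t_k}\ge\varphi_x(h_k)+\varepsilon .$$
Put $w_k=h_k-c_kx$. Then $\|w_k\|\le2$ and $\varphi_x(w_k)\le-\varepsilon$, so $\operatorname{dist}(w_k,T(S;x))\ge\varepsilon$. On the other hand,
$$x+\frac{t_k}{1+t_kc_k}\,w_k=\frac{x+t_kh_k}{\|x+t_kh_k\|}\in S .$$
By Lemma 2.2, $S$ is first order tangentiable at no boundary point, contradicting (iii). ■

**Remark 4.4.** The decomposition into the sets $E_{v,m}$ is borrowed from the classical theory of contingents [13, Chapter IX]. Theorem 4.3 shows that the Asplund property, which suffices for Lipschitz epigraphs, does not suffice for general closed sets with interior points. For instance, (iii) holds in a Hilbert space exactly when the space is separable.

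## 5. Sets with dense interior

The set in Proposition 4.2 is not the closure of its interior. We now show that in many nonseparable spaces this is unavoidable.

A Banach space is *weakly compactly generated* if it is the closed span of a weakly compact set. Reflexive spaces and the spaces $c_0(\Gamma)$ are weakly compactly generated and Asplund. By the theorem of Amir and Lindenstrauss [1] (see also [6]), a weakly compactly generated space contains a set $G$ with dense linear span such that
$$\{g\in G:\nu(g)\neq0\}\ \text{ is countable for every }\nu\in X^*.\tag{11}$$

Let $S=\operatorname{cl}(\operatorname{int}S)$ be nonempty and different from $X$, so that $E=\operatorname{bd}S$. Put $C=X\setminus\operatorname{int}S$ and $\rho=\operatorname{dist}(\cdot,C)$. Let $D$ be the set of points of $\operatorname{int}S$ at which $\rho$ is Fréchet differentiable. Following the usual idea of proximal analysis (see [2]), we obtain normals from the distance function.

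**Lemma 5.1.** *Let $y\in D$ and $\nu=D\rho(y)$. Then $\|\nu\|=1$. For every $\varepsilon>0$ there are $t\in(0,\varepsilon)$ and a nonempty relatively open subset $U$ of $E$, contained in $B(y,2\rho(y))$, such that*
$$x+th\in S\quad\text{whenever } x\in U,\ \|h\|\le1/\varepsilon,\ \nu(h)\ge\varepsilon .$$

*Proof.* Since $\rho$ is $1$-Lipschitz, $\|\nu\|\le1$. For small $s>0$ choose $c\in C$ with $\|y-c\|<\rho(y)+s^2$. Moving a distance $s$ from $y$ toward $c$ lowers $\rho$ by at least $s-s^2$. Fréchet differentiability therefore gives $\|\nu\|=1$.

Choose $t\in(0,\varepsilon)$ so small that $t\varepsilon/2\le\rho(y)$ and $\rho(y+th)\ge\rho(y)+t\varepsilon/2$ for all the vectors $h$ in the statement. Let $U=E\cap B(y,\rho(y)+t\varepsilon/2)$. This ball meets both $\operatorname{int}S$ and $C$, so $U\ne\emptyset$. For $x\in U$ and such $h$,
$$\rho(x+th)\ge\rho(y+th)-\|x-y\|>0,$$
and hence $x+th\in S$. ■

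**Theorem 5.2.** *Let $X$ be a weakly compactly generated Asplund space, and let $S\subset X$ be the closure of its interior. There is a dense subset of $\operatorname{bd}S$ at whose points $S$ is first order tangentiable, with tangent cone equal to $X$ or to a closed half-space.*

*Proof.* Let $O$ be an open set meeting $E$. We distinguish two cases.

*Case 1.* There are $x_0\in E\cap O$, $v\in X$ and $\eta>0$ such that $D\rho(y)(v)\le-\eta$ for all $y\in D\cap B(x_0,\eta)$.

Let $w\in B(v,\eta)$. Then $D\rho(y)(w)\le0$ for all these $y$. By Theorem 2.5, $\rho$ is nonincreasing in the direction $w$ along segments contained in $\operatorname{int}S\cap B(x_0,\eta)$. Consequently, if $x\in C$, $t>0$, and both $x$ and $x+tw$ lie in $B(x_0,\eta)$, then $x+tw\in C$. Otherwise $\rho$ would rise from $0$ to a positive value on the part of the segment after its last point in $C$.

Thus, for all $x\in E$ near $x_0$ and all small $t>0$, the open set $x+tB(v,\eta)$ misses $\operatorname{int}S$. It therefore misses $S=\operatorname{cl}(\operatorname{int}S)$. So (9) holds with a smaller $\eta$, and Lemma 4.1 gives the required point in $O$.

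*Case 2.* For all $x_0\in E\cap O$, $v\in X$ and $\eta>0$ there is $y\in D\cap B(x_0,\eta)$ with $D\rho(y)(v)>-\eta$.

We find $x\in E\cap O$ with $T(S;x)=X$. Start with $U_0=E\cap O$. We construct vectors $v_n$, unit functionals $\nu_n$, numbers $t_n\in(0,1/n)$ and nonempty relatively open sets $U_n\subset E$ such that
$$\operatorname{cl}U_n\subset U_{n-1},\qquad \operatorname{diam}U_n\le1/n,\qquad \nu_n(v_n)>-1/n,$$
$$x+t_nh\in S\quad\text{whenever } x\in U_n,\ \|h\|\le n,\ \nu_n(h)\ge1/n.\tag{12}$$

At step $n$ the vector $v_n$ may be prescribed arbitrarily. Indeed, take $x_0\in U_{n-1}$ and $\eta\in(0,1/(6n))$ with $E\cap\operatorname{cl}B(x_0,3\eta)\subset U_{n-1}$. Choose $y$ for $x_0$, $v_n$ and $\eta$ by the hypothesis of this case, and put $\nu_n=D\rho(y)$. Lemma 5.1 with $\varepsilon=1/n$ gives $t_n$ and $U_n$. Since $\rho(y)<\eta$, we have $U_n\subset B(x_0,3\eta)$.

We prescribe the vectors $v_n$ as follows. Fix pairwise disjoint infinite sets $N_m\subset\{m+1,m+2,\dots\}$, $m\ge1$. After step $m$, let $V_m$ be the rational span of those $g\in G$ at which one of $\nu_1,\dots,\nu_m$ is nonzero. It is countable by (11). Let $\{v_n:n\in N_m\}$ list every element of $V_m$ infinitely often. If $n$ belongs to no $N_m$, put $v_n=0$.

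By completeness, the sets $U_n$ have a common point $x\in E\cap O$. Let $h$ be in the rational span of $G$. Then $h=v+h'$, where $v\in V_m$ for some $m$ and every $\nu_n$ vanishes at $h'$. Hence $\nu_n(h)>-1/n$ for infinitely many $n$.

Choose $e_n$ with $\|e_n\|\le2$ and $\nu_n(e_n)=1$. For all sufficiently large $n$ in this infinite set, (12) gives $x+t_n(h+2e_n/n)\in S$. So $h\in T(S;x)$. The tangent cone is closed, and therefore $T(S;x)=X$. In particular, $S$ is first order tangentiable at $x$. ■

**Remark 5.3.** In an infinite dimensional reflexive space, a set which is the closure of its interior is thus first order tangentiable on a dense part of its boundary, while by Theorem 3.2 it may be second order tangentiable at no boundary point. The proof of Theorem 4.3 shows that the Asplund assumption cannot be omitted from Theorem 5.2. We do not know whether weak compact generation can be omitted.
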